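# Beyond Atypicality: In Gaussian Logistic Regression, Near-Bayes Probabilities Require Memorizing the Training Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuksekgonul et al. propose that classifiers be released with an atypicality estimator, and they leave open how much a more sophisticated estimator could add. We answer this up to constants in their theoretical model: logistic regression on $d$-dimensional Gaussian inputs with $n\asymp d$ examples. We put a Gaussian prior on the coefficients and measure Brier risk in excess of the Bayes predictor.

Recalibrating the posterior-mean head with the simplest atypicality score, the input norm, leaves excess risk $\Theta(1/d)$. For $d\ll b\le d^2$, the best estimator that memorizes $b$ nats about the training set improves on this by $\Theta(b/d^3)$. The simple score is therefore asymptotically optimal among all models that memorize $o(nd)$ nats. Any model whose excess risk is a small enough multiple of $1/d$ exposes its training inputs to a black-box attack. In the worst case over input distributions, the optimal excess risk with $b$ nats is $\Theta(d/b)$ for $d\le b\ll d^2$, and an ensemble of posterior samples attains it.

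## 1 Introduction

An input can be *atypical* in two senses. It can be rare in the population, or it can be unlike the particular examples that a learner happened to see. A physician can learn from a textbook how common a rash is. To know whether she has seen one like it, she has to remember her patients.

Yuksekgonul, Zhang, Zou and Guestrin [1] show that atypicality helps to explain and correct miscalibration. Their theory uses the first sense: in Gaussian logistic regression with a weak signal, overconfidence grows with $a(x)=|x|^2/2$. Their experiments use the second, through Gaussian fits and nearest-neighbor distances computed from the training set. They recommend releasing such an estimator with a model, and list better estimators as future work.

We ask how far any estimator can improve on the simple score. The asymptotic theory of calibration in this model [2, 3, 4] has error $o(1)$, which is too coarse to separate any of these methods. We work at the scale where they differ, and find that the possible improvement is proportional to the information kept about the training set.

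**Contributions:** All results concern excess Brier risk in a logistic model with a Gaussian prior, $n\asymp d$ and $d$ large. The first three use Gaussian inputs.

**1. Quantify the Value of Atypicality:** Recalibration with the input norm beats every confidence-only recalibration of every linear head by order $1/d$ (Theorem 3.1).

**2. Bound Every Further Improvement:** For $d\ll b\le d^2$, the largest further improvement from $b$ memorized nats is $\Theta(b/d^3)$ (Theorem 4.1). The bound covers all algorithms and all model classes. Storing noisy copies of about $b/d$ training inputs attains it.

**3. Extract the Memorized Inputs:** For a small constant $c$, every predictor with excess risk at most $c/d$ admits an efficient membership test with exponentially small false-positive rate. It also helps to recover hidden coordinates of its training inputs (Theorem 4.3).

**4. Determine the Worst-Case Trade-off:** Over all input distributions, the best excess risk with $b$ nats is $\Theta(d/b)$ for $d\le b\ll d^2$ (Theorem 5.1).

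## 2 Measuring the Cost of Atypicality

**Data Generative Model:** Fix $\gamma>0$ and put $\tau=\gamma^2/d$. Let
$$\beta\sim N(0,\tau I_d),\qquad X\sim P,\qquad \mathbb P(Y=1\mid X,\beta)=\sigma(\beta\cdot X),$$
where $X$ is independent of $\beta$, $Y\in\{0,1\}$ and $\sigma(t)=1/(1+e^{-t})$. The signal strength $|\beta|$ concentrates at $\gamma$, which need not be small. The data $D=(x_i,y_i)_{i\le n}$ and the test pair $(X,Y)$ are i.i.d. given $\beta$. Any calibration set counts as part of $D$. The learner knows $P$ and $\gamma$.

Fix $L\ge1$. Throughout, $c,K,d_0>0$ depend only on $\gamma$ and $L$, and may change between occurrences. We use two settings.

- **Gaussian setting:** $P=N(0,I_d)$, $1/L\le n/d\le L$ and $d\ge d_0$.
- **Radial setting:** $X=\rho G$, where $G\sim N(0,I_d)$ and $\rho>0$ are independent and $\mathbb E\rho^8\le L$. Here $n$ and $d$ are arbitrary.

The second contains the first. In both, the marginal atypicality $-\log p(x)$ is an increasing function of $|x|$.

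**Prediction Quality:** The Bayes predictor is $f(x)=\mathbb E[\sigma(\beta\cdot x)\mid D]$. A predictor $q:\mathbb R^d\to[0,1]$ learned from $D$ has excess Brier risk
$$\mathcal E(q)=\mathbb E(q(X)-Y)^2-\mathbb E(f(X)-Y)^2=\mathbb E(q(X)-f(X))^2 .$$

**The Estimator:** Let $m$ and $C$ be the posterior mean and covariance of $\beta$, and let $s=\operatorname{tr}C$. With $Z\sim N(0,1)$, put $\Psi(t,v)=\mathbb E\,\sigma(t+\sqrt v Z)$. Define
$$q_A(x)=\Psi\big(m\cdot x,\ s|x|^2/d\big),\qquad q_C(x)=\Psi\big(m\cdot x,\ x^\top Cx\big).$$

The predictor $q_A$ is the atypicality-aware recalibration suited to this model. It softens the logit more when $a(x)$ is larger. Compared with the method of [1], it uses the posterior mean as its head, and $\Psi$ in place of a fitted temperature. It needs only the $d+1$ numbers $H=(m,s)$. The predictor $q_C$ is the moderated output of MacKay [9], with exact posterior moments. It needs about $d^2/2$ numbers.

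**Formalizing the Cost:** A *message* $M$ is the output of any randomized algorithm run on $D$. It could be a density estimator, a nearest-neighbor index or a whole second model.

**Definition 2.1 (Memorization [5, 6]).** The memorization of $M$ is $\operatorname{mem}(M)=I(M;D\mid\beta)$, in nats.

Conditioning on $\beta$ removes what $M$ says about the population. A message that fits in $b$ bits has $\operatorname{mem}(M)\le b$, so lower bounds on memorization also bound model size. The labels carry at most $n$ bits, so anything beyond that is information about the inputs.

**Definition 2.2 (Gain over Atypicality).**
$$\operatorname{Gain}(b)=\mathcal E(q_A)-\inf\{\mathcal E(q): q\text{ is computed from }(H,M),\ \operatorname{mem}(M)\le b\}.$$

The pair $H$ is free in this definition. A predictor may ignore it, so upper bounds on the gain also cover models built on any other head.

## 3 Understanding the Value of Atypicality

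Call a predictor *confidence-only* if it has the form $h(w\cdot x)$, where the vector $w$ and the map $h$ are learned from $D$ in any way. This includes temperature scaling and angular calibration [4] of any linear head.

**Theorem 3.1.** *In the Gaussian setting, both $q_A$ and the confidence-only predictor $\Psi(m\cdot x,s)$ have excess risk at most $K/d$. Every confidence-only predictor $q$ satisfies*
$$\mathcal E(q)\ge\mathcal E(q_A)+c/d .$$

In other words, atypicality strictly helps, and in this model its whole value has order $1/d$. Further improvements should be judged on the same scale. The proof is in Appendix A.4.

## 4 Using Memorization to Improve Recalibration

### 4.1 The Trade-off Between Gain and Memorization

**Theorem 4.1.**

*(a) In the radial setting, for every $b\ge0$,*
$$\operatorname{Gain}(b)\le K\min\Big\{\frac{b+d}{d^3},\ \frac1d\Big\}.$$

*(b) In the Gaussian setting, for $Kd\le b\le d^2$,*
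$$\operatorname{Gain}(b)\ge c\,\frac b{d^3}.$$
*This gain is attained by storing noisy copies of $\min\{n,\lfloor b/d\rfloor\}$ training inputs. Also, any message that determines $\sum_i x_ix_i^\top$ allows a gain of at least $c/d$.*

**Corollary 4.2.** *In the Gaussian setting, $c/d\le\mathcal E(q_A)\le K/d$ and $\mathcal E(q_C)\le K/d^2$. Every predictor $q$ computed from $(H,M)$ satisfies*
$$\mathcal E(q)\ge\Big(1-K\,\frac{\operatorname{mem}(M)+d}{d^2}\Big)\,\mathcal E(q_A).$$
*In particular, $\operatorname{mem}(M)\le cd^2$ implies $\mathcal E(q)\ge c/d$.*

Almost all of the excess risk of $q_A$ can thus be removed. But removing any fixed fraction of it costs $\Omega(nd)$ nats, a constant amount for each coordinate of each training input. Below that level, no estimator improves even the leading constant.

Both estimators used in [1] store enough to obtain a gain of order $1/d$. A nearest-neighbor index contains the inputs. The fitted Gaussians, together with the class counts, determine $\sum_ix_ix_i^\top$.

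**Proof Idea:** Up to an error of order $1/d$, the difference $f-q_A$ is a weighted quadratic form in the traceless part of $C$. The eigenbasis of $C$ is nearly uniformly random given $H$ and $\beta$. A message with $b$ nats can therefore recover only about a fraction $b/d^2$ of the squared norm of this matrix. In the other direction, the posterior variance at a training input is smaller than at a fresh input by a constant, on average. Each stored input therefore reveals part of $C$. The proofs are in Appendix A.5.

### 4.2 Case Study: Privacy of Near-Bayes Predictors

A bound on mutual information does not say that anyone can extract the information. Here it can be extracted from predicted probabilities alone.

**Theorem 4.3.** *In the Gaussian setting, there are constants $c,t_1,t_2>0$ and a polynomial-time algorithm with the following property. The algorithm evaluates a learned predictor $q$ at $d^5$ independent Gaussian points and returns a matrix $A$. Let $x_*$ be a uniformly chosen training input and $X$ a fresh input. If $\mathcal E(q)\le c/d$, then:*

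*(a) (Membership)*
$$\mathbb P(x_*^\top Ax_*\le-t_1)\ge c,\qquad\text{while}\qquad \mathbb P(X^\top AX\le-t_1)\le2e^{-cd}.$$

*(b) (Hidden coordinates) Let $R$ be a diagonal matrix of independent fair $0/1$ entries, marking the visible coordinates. The guess $\hat x=-t_2d\,(I-R)ARx_*$ for the hidden part satisfies*
$$\mathbb E|(I-R)x_*-\hat x|^2\le(1-c)\,d/2 .$$
*For a fresh input, no guess from the visible coordinates has error below $d/2$.*

The attack does not depend on how $q$ was trained. It uses only the accuracy of the probabilities. The proof is in Appendix A.6.

## 5 Improving Predictions for General Input Distributions

With Gaussian inputs, the effects above have size $1/d$. They become larger when the data consist of many lower-dimensional groups. Let $\mathcal E^*(b,P)$ be the infimum of $\mathcal E(q)$ over predictors computed from a message $M$ alone, with $\operatorname{mem}(M)\le b$.

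**Theorem 5.1.** *Suppose $1/L\le n/d\le L$ and $d\le b\le cd^2$. Then*
$$c\,\frac db\ \le\ \sup_P\mathcal E^*(b,P)\ \le\ K\,\frac db,$$
*where the supremum is over all distributions on $\mathbb R^d$. The upper bound is attained by averaging the predictions of $O(b/d)$ posterior samples. The lower bound holds for a mixture of Gaussians on orthogonal subspaces, which depends on $b$ and has identity covariance.*

An ensemble of $k$ posterior samples has excess risk at most $1/(4k)$. By the theorem, for $K\le k\le d$ there is an input distribution on which every model with this risk takes at least $ckd$ bits. Such an ensemble therefore cannot, in general, be distilled into $o(kd)$ bits without loss. The proof is in Appendix A.7.

## 6 Additional Related Work

**Calibration in High Dimensions:** Bai et al. [2] prove overconfidence of logistic regression for small $d/n$. Clarté et al. [3] describe the limiting uncertainty of the Bayes predictor and of empirical risk minimizers. Li and Sur [4] find the optimal confidence-only recalibration of a given head. Theorems 3.1 and 4.1 concern the next order in $d$, and Theorem 4.1 allows arbitrary predictors.

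**Memorization:** Brown et al. [5] prove $\Omega(nd)$ lower bounds for classification on mixtures with many subpopulations that are each seen once. Feldman, Kornowski and Lyu [6] obtain trade-offs with sample size for cluster identification. Recent work sharpens a constant in [5] (see [7]) and treats estimation problems [8]. We use the memorization measure of [5, 6].

Our $\Omega(nd)$ bound holds for a single Gaussian population with $d$ parameters, and comes with matching bounds as the budget varies. It applies at excess risk of order $1/d$, whereas the bounds of [5] apply at constant excess error. Theorem 5.1 shows that this difference is unavoidable in our model.

**Sketching and Privacy:** Andoni et al. [10] show that approximating a positive semidefinite quadratic form to relative error $\delta$ takes $\widetilde\Theta(d/\delta^2)$ bits. Theorem 5.1 is a statistical counterpart, and its division into blocks follows the direct-sum arguments of that literature. Their bound concerns sketch length for worst-case matrices. Here the matrix is a posterior covariance, and the model is never asked to report it. Maciazek [15] analyzes leakage through the posterior covariance for Gaussian process sampling. Theorem 4.3 applies to every sufficiently accurate predictor, in the manner of tracing attacks [14].

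**Techniques:** Lemma 1 is a central limit theorem for random projections. Its two-copy argument is standard (see [11]), and rates near $1/d$ for related problems appear in [12]. The passage from concentration to mutual information in Lemma 5 follows Russo and Zou [13].

## 7 Conclusion

In Gaussian logistic regression with a Gaussian prior and $n\asymp d$, the simple score studied in [1] is asymptotically optimal for Brier risk among models that memorize $o(nd)$ nats. Better probabilities exist, and the improvement is proportional to the information retained about the training inputs. The choice of an atypicality estimator is therefore also a choice about how much training data to release.

## A Proofs

### A.1 Notation and Standard Tools

For a random function $g$, let $\|g\|_P^2=\mathbb E_Xg(X)^2$, which averages over the test input only. Let $\|g\|^2=\mathbb E\|g\|_P^2$, so that $\mathcal E(q)=\|q-f\|^2$. Matrices carry the inner product $\langle A,A'\rangle=\operatorname{tr}A^\top A'$. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in the admissible $n$ and in the learner. We assume $d\ge5$, since the upper bounds are trivial otherwise.

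We use four standard facts.

**(F1) Brascamp–Lieb inequality [16].** If a measure has density $e^{-\Phi}$ with $\nabla^2\Phi\succeq\tau^{-1}I$, then $\operatorname{Var}h\le\tau\,\mathbb E|\nabla h|^2$.

**(F2) Gaussian quadratic forms.** For symmetric $A$ and $G\sim N(0,I)$, the variable $\chi=G^\top AG-\operatorname{tr}A$ satisfies $\mathbb E\chi^2=2\|A\|_F^2$, $\mathbb E\chi^4\le60\|A\|_F^4$, and
$$\mathbb P(|\chi|\ge t)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|_{\rm op}\}\big).$$

**(F3) Concentration on rotations [17, Chapter 5].** Let $Q$ be Haar distributed on $SO(p)$ with $p\ge3$. If $F$ is $\ell$-Lipschitz in Frobenius norm, then $\log\mathbb Ee^{F(Q)-\mathbb EF(Q)}\le K_0\ell^2/p$, where $K_0$ is universal.

**(F4) Donsker–Varadhan inequality.** For bounded $F$, $\ \mathbb E_\mu F\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^F$.

The logistic likelihood is log-concave, so the posterior satisfies (F1). Hence $C\preceq\tau I$ and $s\le\gamma^2$, and $N(m,C)$ also satisfies (F1). For a centered polynomial $h$, applying (F1) to $h$ and $h^2$ gives
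$$\mathbb Eh^4\le\tau^2\mathbb E|\nabla h|^4+4\tau(\mathbb Eh^4\,\mathbb E|\nabla h|^4)^{1/2}.$$
Solving this quadratic inequality yields
$$\mathbb Eh^4\le18\tau^2\,\mathbb E|\nabla h|^4. \tag{1}$$

Put $C_0=C-(s/d)I$. For a subspace $V$ of codimension at most two, with orthogonal projection $\Pi$, put
$$C_V=\Pi C\Pi-\frac{\operatorname{tr}\Pi C\Pi}{\dim V}\,\Pi .$$
Both $C_0$ and $C_V$ are traceless. They have operator norm at most $\tau$ and Frobenius norm at most $\gamma^2/\sqrt d$. Every symmetric $A$ satisfies $\|A-\Pi A\Pi\|_F\le2\|A\|_{\rm op}$, and $|\operatorname{tr}\Pi C_0\Pi|\le2\tau$. Therefore
$$\|C_V-C_0\|_F\le4\tau. \tag{2}$$
We write $B=C_{m^\perp}$. Note that $Bm=0$.

### A.2 Expanding the Bayes Predictor

**Lemma 1.** *In the radial setting, $\|f-q_C\|\le K/d$.*

*Proof.* Fix $D$. Let $\pi$ be the posterior, $\pi_0=N(m,C)$ and $\nu=\pi-\pi_0$. The signed measure $\nu$ annihilates polynomials of degree at most two. Since $(f-q_C)(x)=\int\sigma(\beta\cdot x)\,d\nu(\beta)$,
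$$\|f-q_C\|_P^2=\iint F(\Gamma)\,d\nu(\beta)\,d\nu(\beta').$$
Here $\Gamma$ is the Gram matrix of $(\beta,\beta')$, and $F(\Gamma)=\mathbb E\,\sigma(\rho Z_1)\sigma(\rho Z_2)$ with $(Z_1,Z_2)\sim N(0,\Gamma)$.

Let $\Gamma_0$ have diagonal entries $|m|^2+s$ and off-diagonal entries $|m|^2$. Along the segment from $\Gamma_0$ to $\Gamma$, each differentiation of $F$ applies $\frac12\sum_{ij}(\Gamma-\Gamma_0)_{ij}\partial_i\partial_j$ under the Gaussian expectation. All derivatives of $\sigma$ are bounded, and $\mathbb E\rho^8\le L$. So $F(\Gamma)$ is a cubic polynomial in $\Gamma-\Gamma_0$ with coefficients bounded by $K$, plus a remainder of size at most $K\|\Gamma-\Gamma_0\|_F^4$.

Write $z=\beta-m$, $z'=\beta'-m$, $h_1(z)=m\cdot z$ and $h_2(z)=|z|^2-s$. The entries of $\Gamma-\Gamma_0$ are
$$2h_1(z)+h_2(z),\qquad 2h_1(z')+h_2(z'),\qquad h_1(z)+h_1(z')+z\cdot z' .$$
Under either $\pi$ or $\pi_0$, (F1) gives $\mathbb E|z|^4\le s^2+4\tau s\le5\gamma^4$. By (1), each of $h_1$, $h_2$ and $z\cdot z'$ has fourth moment at most $K(1+|m|)^4/d^2$, under any product of these two measures. This bounds the contribution of the remainder.

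Each monomial of the cubic polynomial has the form $\phi(z)\phi'(z')(z\cdot z')^j$. Here $\phi$ and $\phi'$ are products of $i$ and $i'$ factors from $\{h_1,h_2\}$, and $i+i'+j\le3$. By symmetry take $i\le i'$. If $i=0$ and $j\le2$, or if $i=1$ and $j=0$, the monomial has degree at most two in $z$ and integrates to zero. Two cases remain.

*Case $i=i'=j=1$.* The integral is $(\int\phi z\,d\nu)\cdot(\int\phi'z\,d\nu)$. Under either measure,
$$|\mathbb E\phi z|^2\le\tau\,\mathbb E\phi^2\le K(1+|m|)^2/d^2,$$
and the same holds for $\phi'$.

*Case $i=i'=0$, $j=3$.* Centered Gaussian third moments vanish, so the integral is $\sum_{l\le d}\|T_l\|_F^2$, where $T_l=\mathbb E_\pi[z_lzz^\top]$. By (F1),
$$\|T_l\|_F^2=\operatorname{Cov}_\pi(z_l,z^\top T_lz)\le\sqrt\tau\cdot2\tau\|T_l\|_F .$$
The sum is therefore at most $4d\tau^3=4\gamma^6/d^2$.

Thus $\|f-q_C\|_P^2\le K(1+|m|)^4/d^2$. To finish, use $\mathbb E|m|^4\le\mathbb E|\beta|^4\le3\gamma^4$. ∎

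Define
$$U(x)=\partial_v\Psi(m\cdot x,s|x|^2/d),\qquad u(t)=\partial_v\Psi(t,s),\qquad \omega=\mathbb E_Xu(m\cdot X)^2 .$$
These depend on $D$ only through $H$. Since $\partial_v\Psi=\frac12\partial_t^2\Psi$, each derivative of $\Psi$ is bounded on $\mathbb R\times[0,\infty)$.

For Gaussian $X$ and symmetric $A$ with $Am=0$, the variables $m\cdot X$ and $X^\top AX$ are independent. Hence
$$\big\|u(m\cdot x)(x^\top Ax-\operatorname{tr}A)\big\|_P^2=2\omega\|A\|_F^2. \tag{3}$$

**Lemma 2.** *In the radial setting,*
$$f(x)=q_A(x)+U(x)\,x^\top Bx+r(x),\qquad\|r\|\le K/d,$$
*and $\mathcal E(q_A)\le K/d$. If $P=N(0,I)$, the expansion also holds with $u(m\cdot x)$ in place of $U(x)$, and $\|q_A-\Psi(m\cdot x,s)\|_P\le K/\sqrt d$.*

*Proof.* We have $x^\top Cx=s|x|^2/d+x^\top C_0x$. Taylor's theorem in $v$ gives
$$|q_C-q_A-U\,x^\top C_0x|\le K(x^\top C_0x)^2 .$$
By (F2), the right side has norm at most $K/d$. Replacing $C_0$ by $B$ costs at most $K/d$, by (2) and (F2). Lemma 1 now gives the expansion. The bound on $\mathcal E(q_A)$ follows from $\|B\|_F^2\le\gamma^4/d$.

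For the last claims, both $|U(x)-u(m\cdot x)|$ and $|q_A(x)-\Psi(m\cdot x,s)|$ are at most $K\big||x|^2/d-1\big|$. For Gaussian inputs, this quantity and $x^\top Bx$ each have $L^4$ norm at most $K/\sqrt d$. Apply Cauchy–Schwarz. ∎

### A.3 Two Properties of the Posterior

This subsection assumes the Gaussian setting. Put $\lambda_j(v)=\mathbb E\,\sigma^{(j)}(\sqrt vZ)$. These functions are Lipschitz, and $\lambda_1>0$. For $v>0$ we have $\lambda_3(v)=v^{-1/2}\mathbb E[Z\sigma''(\sqrt vZ)]<0$. Gaussian integration by parts gives
$$\alpha:=\mathbb E_Z[Z\Psi(|m|Z,s)]=|m|\lambda_1(|m|^2+s),\qquad \theta:=2\,\mathbb E_Z[Zu(|m|Z)]=|m|\lambda_3(|m|^2+s). \tag{4}$$

**Lemma 3.** *For some constant $c_0>0$, the event*
$$\Omega=\big\{|m|\ge c_0,\ \ \big||m|^2+s-\gamma^2\big|\le d^{-1/4}\big\}$$
*has probability $1-o(1)$. On $\Omega$, each of $\alpha$, $|\theta|$ and $\omega$ is at least $c$.*

*Proof.* The variable $|m|^2+s=\mathbb E[|\beta|^2\mid D]$ has mean $\gamma^2$ and variance at most $2\gamma^4/d$. Chebyshev's inequality handles the second condition.

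For the first, let $\bar g=\frac1n\sum_i(y_i-\frac12)x_i$. With probability $1-o(1)$, the Gaussian design matrix has operator norm at most $2(\sqrt n+\sqrt d)$, and then $|\bar g|\le K$. On this event, $\mathbb E[(\bar g\cdot(\beta-m))^2\mid D]\le K\tau$. By Chebyshev's inequality given $\beta$, and since $|\beta|\to\gamma$,
$$\bar g\cdot\beta\to\eta:=\mathbb E[(\sigma(\gamma Z)-\tfrac12)\gamma Z]>0$$
in probability. So $|m|\ge\bar g\cdot m/|\bar g|\ge\eta/(2K)$ with probability $1-o(1)$.

The last claim follows from (4) and the Cauchy–Schwarz bound $\omega\ge\theta^2/4$. ∎

Let $W=\sum_{i\le n}(x_ix_i^\top-I)$. Then $\mathbb E\|W\|_F^2=n(d^2+d)$.

**Lemma 4.** *We have $\mathbb Es\ge c$ and $\mathbb E\,x_1^\top Bx_1=\frac1n\mathbb E\langle B,W\rangle\le-c$.*

*Proof.* Let $D'$ be the first $n-1$ examples. Write $e^{-\Phi}$ for the posterior density given $D'$, and $m'$, $C'$, $s'$ for its mean, covariance and trace. Integration by parts gives
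$$\mathbb E[(\beta-m')\cdot\nabla\Phi]=d,\qquad \mathbb E|\nabla\Phi|^2=\mathbb E\operatorname{tr}\nabla^2\Phi\le d/\tau+nd/4 .$$
By Cauchy–Schwarz, $\mathbb Es'\ge(\gamma^{-2}+n/(4d))^{-1}\ge c$.

Let $\mathcal F=(D',x_n)$ and $g=\operatorname{Cov}(\beta,y_n\mid\mathcal F)$. Since $y_n$ is binary, the law of total covariance reads
$$C'-\mathbb E[C\mid\mathcal F]=\frac{gg^\top}{\operatorname{Var}(y_n\mid\mathcal F)}.$$
This matrix has rank at most one and is bounded above by $C'\preceq\tau I$. Its trace is therefore at most $\tau$. Also $\operatorname{Var}(y_n\mid\mathcal F)\le\frac14$, and $x_n$ is independent of $C'$. Hence
$$\mathbb Es\ge\mathbb Es'-\tau,\qquad \mathbb E\,x_n^\top Cx_n\le\mathbb Es'-4(\mathbb E\,g\cdot x_n)^2. \tag{5}$$

The input $x_n$ is independent of $(\beta,m')$. Integrating by parts in $x_n$,
$$\mathbb E\,g\cdot x_n=\mathbb E\big[((\beta-m')\cdot x_n)\,\sigma(\beta\cdot x_n)\big]=\mathbb E\big[((\beta-m')\cdot\beta)\,\lambda_1(|\beta|^2)\big].$$
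The variable $(\beta-m')\cdot\beta$ has mean $\mathbb Es'$ and second moment at most $K$. Also $\mathbb E(\lambda_1(|\beta|^2)-\lambda_1(\gamma^2))^2\le K/d$. So
$$\mathbb E\,g\cdot x_n\ge\lambda_1(\gamma^2)\,\mathbb Es'-K/\sqrt d\ge c .$$
By (5) and exchangeability, $\mathbb Es\ge c$ and $\mathbb E\langle C,W\rangle=n(\mathbb E\,x_n^\top Cx_n-\mathbb Es)\le-cn$.

Finally, $C-B=(s/d)I+(C_0-B)$. By (2),
$$\mathbb E|\langle C-B,W\rangle|\le\tau\sqrt{2nd}+4\tau\sqrt{n(d^2+d)}\le K\sqrt n .$$
So $\mathbb E\langle B,W\rangle\le-cn$ for $d\ge d_0$. The stated equality holds because $B$ is traceless and symmetric in the examples. ∎

### A.4 Proof of Theorem 3.1

The upper bounds follow from Lemma 2.

Let $q(x)=h(w\cdot x)$. Let $\Pi$ project onto $\{m,w\}^\perp$, and put $A=\Pi C\Pi$, so that $\|C-A\|_F\le2\tau$. Expand $q_C$ around $v=s$. Lemma 1 and (F2) give
$$f-q=\big[\Psi(m\cdot x,s)-h(w\cdot x)\big]+u(m\cdot x)(x^\top Ax-\operatorname{tr}A)+r',\qquad\|r'\|\le K/d .$$
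The second term has mean zero given $(m\cdot X,w\cdot X)$, so it is orthogonal to the first. By (3) and the triangle inequality,
$$\sqrt{\mathcal E(q)}\ge(2\,\mathbb E\,\omega\|C\|_F^2)^{1/2}-K/d .$$
Lemma 2, together with (2) and (3), gives
$$\sqrt{\mathcal E(q_A)}\le(2\,\mathbb E\,\omega\|C_0\|_F^2)^{1/2}+K/d .$$
Both square roots on the right are at most $K/\sqrt d$, and $\|C\|_F^2=\|C_0\|_F^2+s^2/d$. Squaring and subtracting,
$$\mathcal E(q)-\mathcal E(q_A)\ge\frac2d\,\mathbb E[\omega s^2]-Kd^{-3/2}.$$
Since $s\le\gamma^2$, Lemmas 3 and 4 give $\mathbb E[\omega s^2]\ge c\,\mathbb E[\mathbf 1_\Omega s^2]\ge c$. ∎

### A.5 Proofs of Theorem 4.1 and Corollary 4.2

Fix a message $M$ and let $\hat B=\mathbb E[B\mid H,M]$. This matrix is traceless, and $\hat Bm=0$.

**Lemma 5.** *In the radial setting, $\mathbb E\|\hat B\|_F^2\le K(\operatorname{mem}(M)+d)/d^3$.*

*Proof.* Let $S=(\beta,m,s)$ and $V=\{\beta,m\}^\perp$. Applying one orthogonal map $Q$ to $\beta$ and to all inputs preserves the law of $(\beta,D)$. It sends $S$ to $(Q\beta,Qm,s)$ and $C$ to $QCQ^\top$. By averaging over the orthogonal group, we can choose an equivariant version of the conditional law of $D$ given $S$. This version is invariant under the rotations $SO(V)$, since they fix $S$.

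Fix $S$ and a symmetric matrix $A$. For each $D$, consider the function $Q\mapsto\langle A,QC_VQ^\top\rangle$ on $SO(V)$. It is $2\tau\|A\|_F$-Lipschitz. Its Haar mean is zero because $C_V$ is traceless on $V$. By invariance and (F3),
$$\log\mathbb E\big[e^{\langle A,C_V\rangle}\mid S\big]\le\kappa\|A\|_F^2,\qquad \kappa=\frac{4K_0\tau^2}{d-2}\le\frac K{d^3}.$$

Let $\hat C=\mathbb E[C_V\mid S,M]$. For each value of $(S,M)$, apply (F4) with $A=\hat C/(2\kappa)$. This gives
$$\|\hat C\|_F^2\le4\kappa\,\mathrm{KL}\big(\mathbb P_{D\mid S,M}\,\big\|\,\mathbb P_{D\mid S}\big).$$
The mean of the divergence is $I(M;D\mid\beta,H)$. Since $H$ is a function of $D$, the chain rule bounds it by $I(M;D\mid\beta)$.

By (2), $\|B-C_V\|_F\le8\tau$. Jensen's inequality now gives
$$\mathbb E\|\hat B\|_F^2\le\mathbb E\big\|\mathbb E[B\mid S,M]\big\|_F^2\le8\kappa\operatorname{mem}(M)+128\tau^2 .\qquad∎$$

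**Reducing the gain to $\hat B$.** The best predictor computed from $(H,M)$ is $q_M(x)=\mathbb E[f(x)\mid H,M]$. Since $q_A$ is a function of $H$, orthogonality and Lemma 2 give
$$\mathcal E(q_A)-\mathcal E(q_M)=\|q_M-q_A\|^2,\qquad q_M-q_A=U\,x^\top\hat Bx+\mathbb E[r\mid H,M]. \tag{6}$$
The last term has norm at most $K/d$.

**Proving part (a).** By (6) and (F2), the gain is at most $K\,\mathbb E\|\hat B\|_F^2+K/d^2$. Lemma 5 bounds this by $K(b+d)/d^3$. The gain is also at most $\mathcal E(q_A)\le K/d$.

**Proving part (b).** Use the Gaussian form of Lemma 2 in (6). By (3) and Lemma 3,
$$\|q_M-q_A\|\ge c\,\big(\mathbb E\,\mathbf 1_\Omega\|\hat B\|_F^2\big)^{1/2}-K/d. \tag{7}$$

Let $k=\min\{n,\lfloor b/d\rfloor\}$. Since $d\le b\le d^2$, we have $k\ge b/(2Ld)$. Take $M=(\tilde x_i)_{i\le k}$, where $\tilde x_i=x_i+\zeta_i$ and the $\zeta_i$ are independent standard Gaussian vectors. Then $\operatorname{mem}(M)=\frac{kd}2\log2\le b$.

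Put $\widetilde W=\sum_{i\le k}(\tilde x_i\tilde x_i^\top-2I)$. It satisfies
$$\mathbb E[\widetilde W\mid D]=\sum_{i\le k}(x_ix_i^\top-I),\qquad \mathbb E\|\widetilde W\|_F^2=4k(d^2+d).$$
Both $\Omega$ and $\widetilde W$ are determined by $(H,M)$. By exchangeability,
$$\mathbb E\,\mathbf 1_\Omega\langle\hat B,\widetilde W\rangle=\mathbb E\,\mathbf 1_\Omega\langle B,\widetilde W\rangle=k\,\mathbb E\,\mathbf 1_\Omega\,x_1^\top Bx_1\le-ck .$$
The last step uses Lemma 4. The part outside $\Omega$ is $o(1)$, because $\mathbb E(x_1^\top Bx_1)^2\le\tau^2\mathbb E|x_1|^4\le3\gamma^4$.

By Cauchy–Schwarz, $\mathbb E\,\mathbf 1_\Omega\|\hat B\|_F^2\ge ck/d^2$. So (7) gives $\|q_M-q_A\|\ge(c\sqrt k-K)/d$. Once $b/d$ exceeds a large enough constant, the gain is at least $ck/d^2\ge cb/d^3$.

If $M$ determines $W$, the same argument with $W$ in place of $\widetilde W$ and $k=n$ gives a gain of at least $c/d$. ∎

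**Proving Corollary 4.2.** Part (b) gives $\mathcal E(q_A)\ge\operatorname{Gain}(d^2)\ge c/d$. The upper bounds on $\mathcal E(q_A)$ and $\mathcal E(q_C)$ are Lemmas 2 and 1. For the displayed inequality, divide the bound in part (a) by $\mathcal E(q_A)$. ∎

### A.6 Proof of Theorem 4.3

**The algorithm.** Let $\mathrm{He}(x)_{ijl}=x_ix_jx_l-\delta_{ij}x_l-\delta_{il}x_j-\delta_{jl}x_i$ be the third Hermite tensor, where subscripts denote coordinates. For $g\in L^2(P)$, define
$$\mu_g=\mathbb E_X[g(X)X],\qquad T_g=\mathbb E_X[g(X)\mathrm{He}(X)].$$
Bessel's inequality gives $|\mu_g|\le\|g\|_P$ and $\|T_g\|_F\le\sqrt6\|g\|_P$.

For a unit vector $\xi$ and a symmetric tensor $T$, put $\Pi_\xi=I-\xi\xi^\top$ and
$$N_\xi=\Pi_\xi\,T(\xi,\cdot,\cdot)\,\Pi_\xi,\qquad \mathcal A_\xi(T)=N_\xi-\frac{\operatorname{tr}N_\xi}{d-1}\Pi_\xi .$$
The map $\mathcal A_\xi$ is linear. From $\|\Pi_\xi-\Pi_{\xi'}\|_F\le2|\xi-\xi'|$ and $|\operatorname{tr}N|\le\sqrt d\|N\|_F$, we get
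$$\|\mathcal A_\xi(T)\|_F\le\|T\|_F,\qquad \|\mathcal A_\xi(T)-\mathcal A_{\xi'}(T)\|_F\le K|\xi-\xi'|\,\|T\|_F. \tag{8}$$

The algorithm estimates $\mu_q$ and $T_q$ by the averages $\hat\mu$ and $\hat T$ over its $d^5$ queries. It sets $\xi=\hat\mu/|\hat\mu|$ and forms the matrix
$$\frac{\lambda_1(\gamma^2)}{\lambda_3(\gamma^2)}\cdot\frac{\mathcal A_\xi(\hat T)}{|\hat\mu|}.$$
It returns the Frobenius projection $A$ of this matrix onto the convex set $\mathcal K$ of traceless symmetric matrices with operator norm at most $\tau$. The projection shifts and clips the eigenvalues. If $\hat\mu=0$, it returns $A=0$. Note that $B\in\mathcal K$, and $\mathcal K$ has diameter at most $2\gamma^2/\sqrt d$.

**The output is close to $B$.** By Lemma 2, $q=q_A+g+\delta$, where $g(x)=u(m\cdot x)\,x^\top Bx$ and $\delta=q-f+r$. Put
$$\Delta=\|\delta\|_P+|\hat\mu-\mu_q|+\|\hat T-T_q\|_F .$$
Since $0\le q\le1$ and $\mathbb E\|\mathrm{He}(X)\|_F^2\le6d^3$, we have $\mathbb E\Delta^2\le K\mathcal E(q)+K/d^2$.

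Work on $\Omega$, and let $e=m/|m|$. The function $q_A$ is invariant under orthogonal maps that fix $e$. Hence $\mathcal A_e(T_{q_A})=0$ and $\mu_{q_A}=\alpha'e$ for some scalar $\alpha'$. By Lemma 2 and (4), $|\alpha'-\alpha|\le K/\sqrt d$, so $\alpha'\ge c$.

Next, $\Pi_e\,\mathrm{He}(x)(e,\cdot,\cdot)\,\Pi_e=(e\cdot x)(\Pi_exx^\top\Pi_e-\Pi_e)$. Independence of $e\cdot X$ and $\Pi_eX$, together with $\operatorname{tr}B=0$ and (4), gives
$$\mu_g=0,\qquad \mathcal A_e(T_g)=\theta B .$$
In particular, $|\hat\mu-\alpha'e|\le\Delta$.

Suppose $\Delta\le\alpha'/2$. Then $|\hat\mu|\ge c$ and $|\xi-e|\le K\Delta$. By (8) and $\|T_q\|_F\le\sqrt6$,
$$\|\mathcal A_\xi(\hat T)-\theta B\|_F\le K\Delta .$$
By (4) and the definition of $\Omega$,
$$\Big|\frac{\lambda_1(\gamma^2)}{\lambda_3(\gamma^2)}\cdot\frac\theta{|\hat\mu|}-1\Big|\le K(\Delta+d^{-1/4}).$$
Projection onto $\mathcal K$ does not increase the distance to $B$. So $\|A-B\|_F\le K\Delta+Kd^{-3/4}$.

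If $\Delta>\alpha'/2$, the same bound follows from the diameter of $\mathcal K$. The diameter also shows that $\Omega^c$ contributes $o(1/d)$ to the mean square. Therefore
$$\mathbb E\|A-B\|_F^2\le K\mathcal E(q)+o(1/d).$$

Combine this with Lemma 4 and Cauchy–Schwarz:
$$\mathbb E\,x_*^\top Ax_*=\frac1n\mathbb E\langle A,W\rangle\le-c+K\big(d\,\mathcal E(q)+o(1)\big)^{1/2}.$$
If $d\,\mathcal E(q)$ is below a small enough constant and $d\ge d_0$, then for some constant $c_1>0$,
$$\mathbb E\,x_*^\top Ax_*\le-c_1. \tag{9}$$

**Proving part (a).** Let $t_1=c_1/2$. We have $\mathbb E(x_*^\top Ax_*)^2\le3\gamma^4$. By (9) and Cauchy–Schwarz,
$$\mathbb P(x_*^\top Ax_*\le-t_1)\ge c_1^2/(12\gamma^4).$$
A fresh input is independent of $A$. Since $A\in\mathcal K$, (F2) gives the bound $2e^{-cd}$.

**Proving part (b).** Averaging over $R$ gives $\mathbb E_R[(I-R)AR]=\frac14(A-\operatorname{diag}A)$. Since $A$ is traceless,
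$$\big|\mathbb E\,x_*^\top(\operatorname{diag}A)x_*\big|=\frac1n\big|\mathbb E\langle A,\operatorname{diag}W\rangle\big|\le\frac1n\cdot\frac{\gamma^2}{\sqrt d}\sqrt{2nd}=o(1).$$
So (9) gives $\mathbb E\,x_*^\top(I-R)ARx_*\le-c_1/8$. Expanding the square,
$$\mathbb E|(I-R)x_*-\hat x|^2\le\frac d2-\frac{t_2c_1d}4+t_2^2\gamma^4d .$$
Take $t_2=c_1/(8\gamma^4)$. For a fresh input, the hidden coordinates are standard Gaussian given everything the attacker sees, so the least possible error is $d/2$. ∎

### A.7 Proof of Theorem 5.1

**Upper bound.** Let $k=\lfloor b/(n\log2)\rfloor$. If $k=0$, then $b\le Ld$ and the constant predictor $\frac12$ suffices.

Otherwise, let $M=(\beta^{(1)},\dots,\beta^{(k)})$ consist of independent posterior samples, and let $q(x)=\frac1k\sum_j\sigma(\beta^{(j)}\cdot x)$. Given $D$ and $x$, this has mean $f(x)$ and variance at most $1/(4k)$. So $\mathcal E(q)\le1/(4k)\le Kd/b$.

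Given $D$, the samples are independent of each other and of $\beta$. Each pair $(\beta^{(j)},D)$ has the law of $(\beta,D)$. Hence
$$\operatorname{mem}(M)\le I(M;D)\le k\,I(\beta;D)=k\,I(\beta;y_1,\dots,y_n\mid x_1,\dots,x_n)\le kn\log2\le b .$$

**The hard distribution.** Apply Corollary 4.2 with $2L$ in place of $L$. It gives constants $c_*$ and $d_*$ such that, in any dimension $d'\ge d_*$, memorization at most $c_*d'^2$ forces excess risk at least $c_*/d'$. Put
$$K_1=\max\{d_*,\ 16L,\ 8/c_*\},\qquad p=\lceil K_1b/d\rceil .$$
If $b\le d^2/K_1$, then $K_1\le p\le d$. Split the coordinates into $J=\lfloor d/p\rfloor\ge d/(2p)$ blocks of sizes $d_j\ge p$.

To draw from $P$, choose block $j$ with probability $d_j/d$. Draw $N(0,(d/d_j)I)$ on that block, and set the other coordinates to zero. This distribution has identity covariance.

**Reducing to the blocks.** Let $N$ record the block of each training input. It is almost surely a function of $D$, and it is independent of $\beta$. Let $\beta_j$ be the coefficients in block $j$, and let $D_j$ be the $n_j$ examples in that block.

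Given $N$, the pairs $(\beta_j,D_j)$ are independent. Multiply $\beta_j$ by $\sqrt{d/d_j}$ and divide the inputs by the same factor. Each pair is then an instance of our model with standard Gaussian inputs, dimension $d_j$ and the same $\gamma$. On block $j$, the function $f$ is the Bayes predictor of this instance. Moreover, $M$ is a valid message for this instance, with the other blocks' data acting as internal randomness.

Let $b_j(N)$ denote $I(M;D_j\mid\beta_j)$, computed conditionally on the value of $N$. Then
$$b\ \ge\ I(M;D\mid\beta,N)\ \ge\ \sum_jI(M;D_j\mid\beta,N)\ \ge\ \sum_j\mathbb E\,b_j(N).$$
The first step is the chain rule. The second uses the independence of the $D_j$ given $(\beta,N)$. The third uses that, given $N$, the other blocks' coefficients are independent of $(\beta_j,D_j)$.

**Counting the blocks.** Call block $j$ *hard* if $1/(2L)\le n_j/d_j\le2L$ and $b_j(N)\le c_*p^2$.

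The count $n_j$ is binomial with mean $nd_j/d\ge p/L$. By Chebyshev's inequality, the first condition fails with probability at most $4L/p\le\frac14$. By Markov's inequality, the expected number of blocks that fail the second condition is at most
$$\frac b{c_*p^2}\le\frac d{c_*K_1p}\le\frac J4 .$$
So the expected number of hard blocks is at least $J/2$.

A hard block has weight $d_j/d$ and conditional excess risk at least $c_*/d_j$. Since $p\le2K_1b/d$,
$$\mathcal E(q)\ge\frac J2\cdot\frac{c_*}d\ge\frac{c_*}{4p}\ge\frac{c_*}{8K_1}\cdot\frac db .\qquad∎$$

## B Limitations

**The Model:** The results concern Brier risk, averaged over a Gaussian prior, in a well-specified binary logistic model. They do not bound the empirical gains that [1] reports for neural networks. Constants depend on $\gamma$ and $L$ and are not optimized.

**The Estimators:** Theorem 4.1(b) uses the stored information optimally. It does not assert that a particular Mahalanobis or nearest-neighbor score attains the gain.

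**The Attack:** Theorem 4.3 reduces the error on hidden coordinates by a constant fraction. It does not reconstruct whole inputs, and its number of queries is not optimized.
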